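# A Sharp Exact Recovery Threshold for Overparameterized Nonnegative Low-rank $K$-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative low-rank (NLR) factorization replaces the matrix variable in the semidefinite programming (SDP) relaxation of $K$-means by $UU^T$, where $U\ge0$ has $r$ columns. It is run with $r>K$, and its exact recovery guarantees are inherited from the SDP. We ask what the extra columns cost statistically. For balanced Gaussian mixtures, we determine the sharp separation at which the true partition solves the NLR problem, allowing any $K=o(n)$ clusters. The threshold is explicit and is the same for every $r\ge K+1$. When $K=n^{o(1)}$, it equals the cutoff that is known for the SDP only up to $K\le c\log n$. When $K=n^\kappa$ and the dimension is high, a single extra column raises the squared threshold above that of exact $K$-means, by a factor that increases from $1$ to $\sqrt2$ with $\kappa$. The SDP can lose a further factor polynomial in $n$.

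## 1 Introduction

$K$-means clustering divides data $X=(X_1,\dots,X_n)\in\mathbb R^{p\times n}$ into $K$ groups with the least within-group sum of squares. With $A=-X^TX$, its standard convex relaxation (Peng and Wei, 2007) is
$$\min_{Z\succeq0}\big\{\langle A,Z\rangle:\ \operatorname{tr}Z=K,\ Z\mathbf 1=\mathbf 1,\ Z\ge0\big\}.\tag{SDP}$$
Building on Kulis et al. (2007), Zhuang, Chen, Yang and Zhang (2024) obtained a scalable method by solving instead
$$\min_{U\in\mathbb R^{n\times r}}\big\{\langle A,UU^T\rangle:\ \|U\|_F^2=K,\ UU^T\mathbf 1=\mathbf 1,\ U\ge0\big\}.\tag{NLR}$$
Every feasible $UU^T$ is feasible for the SDP. So the NLR problem recovers the true partition whenever the SDP does, and this inclusion is the basis of its statistical guarantee.

The inclusion says nothing about the role of $r$. At $r=K$, the NLR problem is exactly $K$-means. For large $r$, it is a convex program over the completely positive cone. Practice lies in between: Zhuang et al. take $r=2K$ to avoid local minima, the barrier method of Xu et al. (2025) requires $r>K$, and Xu et al. (2026) run $r=300$ with $K=100$. This raises a question. *Once $r>K$, does NLR have the statistical power of $K$-means, that of the SDP, or something else?*

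**Our contributions.** We show that it has a threshold $\Theta_*$ of its own, given in (4) below.

- Above $\Theta_*$, the true partition is the unique solution for all $r\ge K$, in every dimension and for every arrangement of the centers. Below $\Theta_*$, for nearly equidistant centers, it is not a solution for any $r\ge K+1$ (Theorem 1).
- We characterize when $\Theta_*$ is asymptotic to the threshold at $r=K$, and we compute their ratio in high dimension (Corollary 1).
- For arbitrary data, optimality of a balanced partition at $r=K+2$ implies its optimality at every rank (Proposition 1).

The main technical tool is a Gaussian comparison inequality that controls all possible nonnegative columns at once, with the sharp constant. The column that attains the bound is far from a cluster indicator. One point carries almost all of its $\ell_2$ norm, while a large set of other points carries almost all of its $\ell_1$ norm.

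**Organization.** Section 2 reviews the model and earlier work. Section 3 reduces optimality to an inequality for a single column. Section 4 states the threshold and its consequences. All proofs are in the Supplementary Material.

## 2 Background on Exact Recovery and Related Methods

Let $G_1,\dots,G_K$ partition $[n]$ into groups of size $m=n/K$, and let $k(i)$ be the group of $i$. In the Gaussian mixture model,
$$X_i=\mu_{k(i)}+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}\sim N(0,I_p).\tag{1}$$
Write $\Theta_{kl}=\|\mu_k-\mu_l\|$, with minimum $\Theta_{\min}$ and maximum $\Theta_{\max}$ over $k\ne l$. The true membership matrix is $Z^*=m^{-1}\sum_k\mathbf 1_{G_k}\mathbf 1_{G_k}^T$. We call (NLR) *tight* if every global minimizer satisfies $UU^T=Z^*$. This is exact recovery without rounding.

X. Chen and Yang (2021) proved that the SDP recovers $Z^*$ above the information-theoretic cutoff
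$$\overline\Theta^2=4\Big(1+\sqrt{1+\tfrac{Kp}{n\log n}}\Big)\log n$$
when $K\le c\log n/\log\log n$. J. Chen and Yang (2026) extended this guarantee to $K\le c\log n$. To our knowledge, these are the best guarantees with a sharp constant available for (NLR) with $r>K$. For exact $K$-means, Even et al. (2024) proved optimality up to constants for general $K$. They also gave low-degree evidence of a computational gap. Their recovery theorem concerns partitions, so it does not cover $r>K$.

Prasad and Hanasusanto (2018) reformulated $K$-means exactly as a larger completely positive program, which retains the orthogonality constraints that (NLR) drops. Bandeira et al. (2021) proved an average-case gap between nonnegative principal component analysis and its semidefinite relaxation.

## 3 Our Approach: A Certificate for One Column at a Time

For a nonzero column $u_j$ of a feasible $U$, put $\pi_j=(\mathbf 1^Tu_j)u_j$. The constraints become
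$$\pi_j\ge0,\qquad\sum_j\pi_j=\mathbf 1,\qquad\sum_j\frac{\|\pi_j\|^2}{\mathbf 1^T\pi_j}=K,\tag{2}$$
and the objective is $\sum_j\min_z\sum_i\pi_{ji}\|X_i-z\|^2-\|X\|_F^2$. Thus $U$ is a soft assignment, in the parameterization of Yang and Oja (2012). Each ratio in (2) is at most one, with equality only for an indicator vector. Hence $r=K$ gives exactly $K$-means.

Let $x_k$ be the sample mean of $G_k$, and let $e_i=X_i-x_{k(i)}$. Define the margins
$$\delta_{il}=\|X_i-x_l\|^2-\|e_i\|^2\quad(l\ne k(i)),\qquad\Lambda_{\max}=\tfrac12\min_{i,l}\delta_{il}.$$
For a probability vector $w\in\mathbb R^n$ and a scalar $\Lambda$, define
$$T(w)=m\|w\|^2-1,\qquad J(w)=\sum_iw_i\big(\|X_i-Xw\|^2-\|e_i\|^2\big),\qquad F_\Lambda=J+\Lambda T.$$
Here $J(w)$ is the marginal cost of opening a new column proportional to $w$, and $T(w)$ measures the trace it uses. As in the SDP certificates of Iguchi et al. (2017) and X. Chen and Yang (2021), the row-sum multipliers have been eliminated in favor of the trace multiplier $m\Lambda$.

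**Proposition 1 (Certificate and collapse of the rank).** *Let $X$ be arbitrary and $m,K\ge2$.*

*(a) If $F_\Lambda\ge0$ for some $\Lambda$, then $Z^*$ is optimal for every $r\ge K$. If moreover $F_\Lambda$ vanishes only at the vectors $\mathbf 1_{G_k}/m$, then (NLR) is tight for every $r\ge K$.*

*(b) If $Z^*$ is optimal for $r=K+2$, then $F_\Lambda\ge0$ for some $\Lambda$.*

*(c) If $T(w)>0$ and $F_\Lambda(w)<0$ for some $w$ and some $\Lambda\ge\Lambda_{\max}$, then $Z^*$ is not optimal for any $r\ge K+1$.*

## 4 Theoretical Analysis

**Assumption A (Growing clusters).** The data follow (1), with $K\ge2$ and $m=n/K\to\infty$. The dimension $p$ may depend on $n$ arbitrarily.

We write "w.h.p." for "with probability tending to one". Put $P=p/m$ and $L_+=\log(nK)$. For $0<\eta<1$, define
$$D_1(\eta)=2\Big(\sqrt{L_+}+\sqrt{L_++\tfrac P{1-\eta}}\Big)^2,\qquad D_2(\eta)=\frac{2P}{(1-\eta)^2}+\frac{4\log K}{\eta(1-\eta)}.\tag{3}$$
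The two thresholds of interest are
$$\Theta_*^2=\min_{0<\eta<1}\max\{D_1(\eta),D_2(\eta)\}-2P,\qquad\Theta_0^2=4L_+\Big(1+\sqrt{1+P/L_+}\Big).\tag{4}$$
Since $\Theta_0^2=D_1(0)-2P$, we have $\Theta_0\le\Theta_*$.

**Theorem 1 (Sharp threshold for overparameterized NLR).** *Suppose Assumption A holds.*

*(i) Fix $\alpha>0$. If $\Theta_{\min}^2\ge(1+\alpha)\Theta_*^2$, then w.h.p. (NLR) is tight simultaneously for all $r\ge K$.*

*(ii) Fix $\beta\in(0,1)$. If $\Theta_{\min}^2$ and $\Theta_{\max}^2$ both equal $(\beta+o(1))\Theta_*^2$, then w.h.p. $Z^*$ is not optimal for any $r\ge K+1$.*

Centers as in (ii) exist when $p\ge K-1$. By random projection, they also exist when $p/\log K\to\infty$.

**Proof sketches.** The multiplier $\Lambda$ faces two demands. It must be small enough that transferring part of a point to a wrong cluster does not pay, which gives $D_1$. It must also be large enough that a new column assembled from many clusters does not pay, which gives $D_2$. The parameter $\eta$ corresponds to $\Lambda=P/(1-\eta)$. For (i), we treat columns concentrated on one cluster through the margins, and all other columns by Gaussian comparison. For (ii), we construct a violating column.

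**Corollary 1 (The cost of extra columns).** *Under Assumption A:*

*(a) We have $\Theta_*\asymp\Theta_0$. Moreover, $\Theta_*/\Theta_0\to1$ if and only if $\min\{\log K,\,Kp/n\}=o(\log n)$.*

*(b) If $\log K/\log n\to\kappa\in(0,1]$ and $Kp/(n\log n)\to\infty$, then*
$$\frac{\Theta_*^2}{\Theta_0^2}\to\begin{cases}\dfrac32-\dfrac12\sqrt{\dfrac{1-\kappa}{1+\kappa}},&\kappa\le4/5,\\[3mm]2\sqrt{\dfrac{\kappa}{1+\kappa}},&\kappa\ge4/5.\end{cases}$$

Two benchmarks let us compare all three programs on the same instances. Their proofs use standard methods. The first is a union bound over partitions. The second builds a feasible point from the noise, as Y. Chen and Xu (2016) and Hajek et al. (2016) did for related SDPs.

**Proposition 2 (Rank $K$).** *Under Assumption A, let the centers form a regular simplex with side $\Theta$, and fix $\alpha\in(0,1)$. With $r=K$, (NLR) is tight w.h.p. if $\Theta^2\ge(1+\alpha)\Theta_0^2$. It fails to be tight w.h.p. if $\Theta^2=(1-\alpha)\Theta_0^2$.*

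**Proposition 3 (The SDP).** *Under Assumption A, let $p\ge n$ and $\Gamma:=\min\{\sqrt{K/\log n},\sqrt m/\log n\}\to\infty$. There is an absolute constant $c>0$ such that, if $\Theta_{\max}^2\le c\Gamma\Theta_*^2$, then w.h.p. $Z^*$ is not optimal for (SDP).*

**Implications of the theorem.** If $K=n^{o(1)}$, then $\Theta_*\sim\Theta_0\sim\overline\Theta$. The guarantee that NLR inherits for $K\le c\log n$ therefore holds for every subpolynomial $K$, at every rank.

For polynomial $K$, the three programs separate. Take $p=n$, $K=\sqrt n$ and simplex centers. The squared separation needed for tightness is then as follows.

| Program | Squared separation |
|---|---|
| NLR with $r=K$ | $(2\sqrt6+o(1))\,n^{1/4}\sqrt{\log n}$ |
| NLR with any $r\ge K+1$ | $(3\sqrt6-\sqrt2+o(1))\,n^{1/4}\sqrt{\log n}$ |
| SDP | at least $c\,n^{1/2}/\sqrt{\log n}$ |

The first extra column costs about $21\%$, and further columns cost nothing to leading order. The advantage over the SDP persists at unlimited rank, so it is due to the constraint $U\ge0$.

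# Supplementary Material

Appendix A proves Proposition 1 and Corollary 1. Appendix B proves Theorem 1, Appendix C proves the two benchmarks, and Appendix D discusses limitations. Throughout,
$$L=\log n,\qquad S=L+\sqrt{PL},\qquad\tau=\sqrt{2\log K},\qquad D_*=\Theta_*^2+2P.$$
Note that $L\le L_+\le2L$ and $S^2/L\asymp L+P$. Positive constants $c,C$ may depend on $\alpha$ or $\beta$.

## A Details of the certificate and the threshold

**Proof of Proposition 1.** (a) For each nonzero column, put $s_j=\mathbf 1^T\pi_j$ and $w_j=\pi_j/s_j$. Then $UU^T=\sum_js_jw_jw_j^T$. By (2), $\sum_js_jw_j=\mathbf 1$ and $\sum_js_jT(w_j)=mK-n=0$. Therefore
$$\langle A,UU^T-Z^*\rangle=\sum_js_jJ(w_j)=\sum_js_jF_\Lambda(w_j)\ge0.$$
Under the strict hypothesis, equality forces every $w_j$ to be some $\mathbf 1_{G_k}/m$. The row sums then force $UU^T=Z^*$.

For (b) and (c), start from $\pi_k=\mathbf 1_{G_k}$ and consider two kinds of move, each of size $s\ge0$.

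- Add a column $sw$, and subtract $sw|_{G_k}$ from each $\pi_k$. At $s=0$, the derivative of ($m\times$trace, objective) is $(T(w),J(w))$.
- Transfer mass $s$ of point $i$ from $\pi_{k(i)}$ to $\pi_l$. The derivative is $(-2,\delta_{il})$, and no column is added.

Both quantities are jointly smooth in the move sizes near zero, since a new column contributes linearly. Suppose two moves have derivatives $(T_1,J_1)$ and $(T_2,J_2)$ with $T_1>0>T_2$. By the implicit function theorem, sizes $s/T_1$ and $s/|T_2|+O(s^2)$ preserve the trace exactly. The objective changes by
$$s\,(J_1/T_1+J_2/|T_2|)+O(s^2).$$

For (c), combine the column $w$ with the transfer of least margin. The coefficient of $s$ is $J(w)/T(w)+\Lambda_{\max}<0$.

For (b), combine two new columns. Optimality gives $\sup_{T>0}(-J/T)\le\inf_{T<0}J/|T|$, and both index sets are nonempty. Any $\Lambda$ between these two values has $F_\Lambda\ge0$ on the dense set $\{T\ne0\}$, and hence everywhere. ∎

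**Proof of Corollary 1.** The minimum in (4) is attained at some $\eta\le1/2$, because $D_2$ diverges at zero and both functions increase on $[1/2,1)$. Clearly $\Theta_0^2\ge4S$. Testing $\eta=L/(2S)$ gives
$$4S\le\Theta_0^2\le\Theta_*^2\le CS.\tag{5}$$

(a) If $\log K=o(L)$, take $\eta=\sqrt{L\log K}/(2S)$. Then $D_1(\eta)-2P=\Theta_0^2+o(S)$ and $D_2(\eta)-2P=o(S)$. If $P=o(L)$, take $\eta=1/2$ and use $16\log K\le8L_+$. In both cases $\Theta_*\sim\Theta_0$. Passing to subsequences proves sufficiency.

Conversely, suppose $P,\log K\ge cL$ along a subsequence. The minimizer satisfies $4\log K/\eta\le\Theta_*^2$, so $\eta\ge cL/S$. Hence $\Theta_*^2-\Theta_0^2\ge2P\eta\ge cS$.

(b) Write $\eta=y\sqrt{L/P}$. At the minimizer, both $4\log K/\eta$ and $2P\eta$ are at most $CS$, so $y$ stays in a compact subset of $(0,\infty)$. Uniformly on such sets,
$$\frac{D_1-2P}{\sqrt{PL}}\to4\sqrt{1+\kappa}+2y,\qquad\frac{D_2-2P}{\sqrt{PL}}\to4y+\frac{4\kappa}y.$$
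The limits first cross at $y_1=\sqrt{1+\kappa}-\sqrt{1-\kappa}$, and the second is least at $\sqrt\kappa$. Their maximum is therefore least at $\min\{y_1,\sqrt\kappa\}$. We have $y_1\le\sqrt\kappa$ exactly when $\kappa\le4/5$. The minimum value is $6\sqrt{1+\kappa}-2\sqrt{1-\kappa}$ in that case, and $8\sqrt\kappa$ otherwise. Finally, $\Theta_0^2/\sqrt{PL}\to4\sqrt{1+\kappa}$. ∎

## B Proof of Theorem 1

We first fix notation and state three lemmas. We then prove the two parts of the theorem. The lemmas are proved in Appendix B.4.

### B.1 Notations and preliminary estimates

Let $D_{kl}=\|x_k-x_l\|^2$ and $\phi(D)=D/2-\sqrt{2L_+D}$. Then
$$\phi(D_1(\eta))=\frac P{1-\eta},\qquad\phi'\ge\frac14\ \text{ on }[8L_+,\infty),\tag{6}$$
$$\frac{1-\eta}2\big(D-D_2(\eta)\big)=\frac{(1-\eta)D}2-\frac P{1-\eta}-\frac{\tau^2}\eta.\tag{7}$$

Sample means and residuals are independent. On an enlarged probability space, we may thus write $e_i=g_i-\bar g_{k(i)}$, where the $g_i$ are i.i.d. $N(0,I_p)$ and independent of $x_1,\dots,x_K$. A bar with subscript $k$ denotes an average over $G_k$. Let $\mathcal G$ and $\mathcal E$ be the matrices with columns $g_i$ and $\varepsilon_i$.

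For a probability vector $w$, put
$$a_k=\sum_{i\in G_k}w_i,\qquad v_i=w_i-\frac{a_{k(i)}}m,\qquad N=m\|v\|^2,$$
$$x_a=\sum_ka_kx_k,\qquad V=\sum_{k<l}a_ka_lD_{kl}.$$
For $z\in\mathbb R^p$, put
$$d_k=\|z-x_k\|,\qquad W=\sum_ka_kd_k^2=V+\|z-x_a\|^2,\qquad H(v,z)=\sum_iv_i\langle g_i,z-x_{k(i)}\rangle.$$
We have $m\|w\|^2=N+\|a\|^2$ and $Xw=x_a+\mathcal Gv$. Expanding the squares in $J$ gives
$$F_\Lambda(w)=\Lambda N-(1-\|a\|^2)\Lambda+W-2H(v,z)\qquad\text{at }z=Xw.\tag{8}$$

**Lemma 1 (Centroids and margins).** *W.h.p., for all $k\ne l$ and $i\in G_k$,*
$$|D_{kl}-\Theta_{kl}^2-2P|\le C(\Theta_{kl}^2+S)/\sqrt m,\qquad\delta_{il}\ge2\phi(D_{kl}).$$
*Under the hypothesis of Theorem 1(ii), we also have $\Lambda_{\max}\le\phi(\beta\Theta_*^2+2P)+o_{\mathbb P}(S)$.*

**Lemma 2 (Noise near one cluster).** *W.h.p., for all $u\in\mathbb R^n$ and all $k,l$,*
$$\|\mathcal Eu\|\le\sqrt p\|u\|+b_l(u),\qquad|\langle\mathcal Eu,\mu_k-\mu_l\rangle|\le\Theta_{kl}\,b_l(u),$$
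*where $b_l(u)=C(\sqrt m+\sqrt L)\|u\|+C\sqrt L\sum_{i\notin G_l}|u_i|$.*

**Lemma 3 (Uniform bound over columns).** *Let $R=C_0\sqrt{p+L}$, with $C_0$ fixed. There is a deterministic sequence $\omega_n\to0$ such that w.h.p., for all probability vectors $w$ and all $z$ with $\min_kd_k\le R$,*
$$H(v,z)\le\sqrt{PN}\,\|z-x_a\|+\tau\sqrt{(1-\|a\|^2)W}+\omega_n\sqrt{1+N}\,\big(\sqrt{LW}+S\big).$$

### B.2 Tightness above the threshold

Let $\eta\le1/2$ attain the minimum in (4). For a small constant $\gamma\in(0,1/4)$, set
$$\eta'=\eta+\gamma L/S\le\tfrac34,\qquad\Lambda=\frac P{1-\eta'}+\gamma S\le\frac P{1-\eta}+C\gamma S.$$
We work on the events of Lemmas 1–3. By Lemma 1 and (5), $D_{kl}\ge D_*+c_0\Theta_{kl}^2$ with $c_0=\alpha/(2+2\alpha)$. Also $D_*L/S\le CS$. For $\gamma$ small enough, (6) and (7) therefore give
$$\delta_{il}-2\Lambda\ge\frac{c_0}4\Theta_{k(i)l}^2,\qquad\frac{1-\eta'}2\min_{k\ne l}D_{kl}-\Lambda-\frac{\tau^2}\eta\ge\frac{c_0}4S.\tag{9}$$

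**Case 1: columns concentrated on one cluster.** Suppose $t:=1-a_l\le t_0$ for some $l$, where the constant $t_0$ is chosen below. Put
$$u=w-\mathbf 1_{G_l}/m,\qquad M=m\|u\|^2,\qquad Q=\sum_{k\ne l}a_k\Theta_{kl}^2\ge4tS.$$
Then $T(w)=M-2t$ and $Xw-x_l=Xu$. By (9),
$$F_\Lambda(w)=\sum_{i\notin G_l}w_i(\delta_{il}-2\Lambda)+\Lambda M-\|Xu\|^2\ge\frac{c_0}4Q+\Lambda M-\|Xu\|^2.$$

We have $Xu=\mathcal Eu+\sum_{k\ne l}a_k(\mu_k-\mu_l)$, and $\sum_{k\ne l}a_k\Theta_{kl}\le\sqrt{tQ}$. Write $b=b_l(u)\le\sqrt L\,(o(1)\sqrt M+Ct)$. Lemma 2 gives
$$\begin{aligned}\|Xu\|^2&\le(\sqrt{PM}+b)^2+2b\sqrt{tQ}+tQ\\&\le PM+S\big(o(1)M+Ct\sqrt M+Ct^2\big)+2tQ\\&\le(P+\gamma S/2)M+C_\gamma tQ.\end{aligned}$$
Take $t_0=c_0/(4C_\gamma)$. Since $\Lambda\ge P+\gamma S$, we get $F_\Lambda(w)\ge\gamma SM/2$. This is positive unless $w=\mathbf 1_{G_l}/m$.

**Case 2: all other columns.** Here $1-\|a\|^2\ge1-\max_ka_k>t_0$. Put $z=Xw$. Choose $C_0$ so that $R^2>2\Lambda$ and, w.h.p., $R\ge4\max_i\|e_i\|$. If every $d_k$ exceeds $R$, then directly
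$$F_\Lambda(w)\ge-\Lambda+\sum_iw_i\big(d_{k(i)}^2-2d_{k(i)}\|e_i\|\big)\ge R^2/2-\Lambda>0.$$

Otherwise Lemma 3 applies. By the inequality of arithmetic and geometric means,
$$2H(v,z)\le2\sqrt{PN}\,\|z-x_a\|+\Big(\eta+\frac{\omega_nL}S\Big)W+(1-\|a\|^2)\frac{\tau^2}\eta+3\omega_nS(1+N).$$
Insert this in (8). Once $3\omega_n\le\gamma$, we obtain
$$F_\Lambda(w)\ge\Big(\sqrt{\tfrac{PN}{1-\eta'}}-\sqrt{1-\eta'}\,\|z-x_a\|\Big)^2+(1-\eta')V-(1-\|a\|^2)\Big(\Lambda+\frac{\tau^2}\eta\Big)-3\omega_nS.$$
Since $V\ge\frac12(1-\|a\|^2)\min_{k\ne l}D_{kl}$, (9) gives $F_\Lambda(w)\ge(c_0t_0/4-3\omega_n)S>0$.

Proposition 1(a) now proves Theorem 1(i). ∎

### B.3 Failure below the threshold

Put $D=\beta\Theta_*^2+2P$. Then $D\asymp L+P$ and $\sqrt{LD}\asymp S$. By Lemma 1, w.h.p. $D_{kl}=D+o(S)$ uniformly in $k\ne l$. By (5), it suffices to treat subsequences on which $\vartheta:=\beta\Theta_*^2/\Theta_0^2\ge\beta$ converges. In each case we verify the hypothesis of Proposition 1(c).

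**Case 1: $\lim\vartheta<1$.** The identity $\Theta_0^4=8L_+(\Theta_0^2+2P)$ gives
$$\phi(D)-P\le(\vartheta-\sqrt\vartheta)\,\Theta_0^2/2\le-cS.$$
By Lemma 1, w.h.p.
$$\Lambda_{\max}\le P-cS/2.\tag{10}$$
Let $w$ be the point mass at one fixed point. Then $T(w)=m-1>0$ and $F_\Lambda(w)=(m-1)(\Lambda-\chi_p^2/m)$. Since $\chi_p^2/m=P+o_{\mathbb P}(S)$, this is negative at $\Lambda=\Lambda_{\max}$ w.h.p.

**Case 2: $\lim\vartheta\ge1$.** Now $\Theta_*/\Theta_0$ stays away from one, so $P,\log K\ge cL$ by Corollary 1(a). Set
$$\Lambda=\phi(D)+(1-\beta)S/2.$$
We have $\phi(D)\ge P-o(S)$, and $\phi'\ge1/5$ on $[D,\infty)$ for large $n$. Consequently,
$$\Lambda-P\asymp S,\qquad|D/2-\Lambda|\le CS,\qquad\Lambda<\phi(D_*).$$
By Lemma 1, $\Lambda\ge\Lambda_{\max}$ w.h.p.

*Step 1: choice of parameters.* For $q\ge1$ and $\rho\ge0$, define
$$f(q,\rho)=\Lambda(q-1)+D/2+\rho^2-2\rho\sqrt{Pq}-2\tau\sqrt{D/2+\rho^2}.$$
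Using $\sqrt{D/2+\rho^2}\le\sqrt{D/2}+\sqrt{Pq}+|\rho-\sqrt{Pq}|$, we get
$$f\ge cSq-CS\sqrt q+\big(|\rho-\sqrt{Pq}|-\tau\big)^2.\tag{11}$$
So $f$ has a minimizer $(q,\rho)$. Here $\rho>0$, because $\partial_\rho f<0$ at zero. Put $\eta=\tau/\sqrt{D/2+\rho^2}$. The first-order conditions are
$$(1-\eta)\rho=\sqrt{Pq},\qquad\frac P{1-\eta}\le\Lambda,\quad\text{with equality if }q>1.$$
In particular, $0<\eta<1$ and $1-\eta\ge P/\Lambda\ge c$. Since $\Lambda<\phi(D_*)$, (6) gives $D_1(\eta)<D_*$. The definition (4) then forces $D_2(\eta)\ge D_*$. Substituting the first-order conditions into $f$ and using (7),
$$f(q,\rho)=\frac{1-\eta}2\big(D-D_2(\eta)\big)\le-cS.\tag{12}$$
By (11), $q=O(1)$, and hence $\rho=O(\sqrt P)$.

*Step 2: construction of the column.* Assume $1\in G_1$. Put
$$x_0=\frac1K\sum_kx_k,\qquad\zeta=\frac{e_1}{\|e_1\|},\qquad z=x_0+\rho\zeta,\qquad y_k=\frac{z-x_k}{d_k}.$$
Given the centroids and $e_1$, the variables $\xi_i=\langle g_i,y_{k(i)}\rangle$ for $i\notin G_1$ are i.i.d. $N(0,1)$. Define
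$$I=\{i\notin G_1:\xi_i\ge\tau-1\},\qquad\nu=\sqrt{\frac q{m-1}},\qquad w=\nu\mathbf 1_{\{1\}}+\frac{1-\nu}{|I|}\mathbf 1_I.$$
Then $\nu\to0$ and $T(w)\ge m\nu^2-1>0$.

The counts $|I\cap G_k|$, $k\ge2$, are independent binomials with success probability $\theta=\mathbb P(N(0,1)\ge\tau-1)$. Since $K\theta\asymp e^\tau/\tau\to\infty$, we have $|I|=(1+o_{\mathbb P}(1))n\theta$ with $n\theta\gg m$. Also $\mathbb E\sum_k|I\cap G_k|^2\le n\theta+(n\theta)^2/K$. Let $v'$ be the restriction of $v$ to the complement of $G_1$. It follows that
$$\|a\|^2=o_{\mathbb P}(1),\qquad N=q+m\|v'\|^2,\qquad m\|v'\|^2\le m/|I|=o_{\mathbb P}(1).\tag{13}$$

If $\sum_kb_k=0$ and $\|b\|_1\le2$, then
$$\Big\|\sum_kb_kx_k\Big\|^2=-\frac12\sum_{k,l}b_kb_lD_{kl}=\frac D2\|b\|^2+o(S).$$
Thus $\|x_k-x_0\|^2\sim D/2$ and $\|x_a-x_0\|^2=o_{\mathbb P}(D)$. By independence, $\max_k|\langle e_1,x_k-x_0\rangle|=O_{\mathbb P}(\sqrt{LD})=O_{\mathbb P}(S)$. Since $\rho/\|e_1\|=O_{\mathbb P}(m^{-1/2})$, we get $d_k^2=(1+o_{\mathbb P}(1))(D/2+\rho^2)$, uniformly in $k$.

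*Step 3: evaluation.* The function $H(v,\cdot)$ is affine with gradient $\mathcal Gv$. With the present $z$, identity (8) becomes
$$\begin{aligned}F_\Lambda(w)={}&\Lambda q+\rho^2+\big[V-(1-\|a\|^2)\Lambda\big]-2H(v,z)\\&+\big[\Lambda m\|v'\|^2-\|\mathcal Gv-\rho\zeta\|^2\big]-2\langle\mathcal Gv,x_a-x_0\rangle.\end{aligned}\tag{14}$$
The first bracket equals $(1-\|a\|^2)(D/2-\Lambda)+o_{\mathbb P}(S)=D/2-\Lambda+o_{\mathbb P}(S)$.

Next, $\nu\|e_1\|=\sqrt{Pq}+O_{\mathbb P}(m^{-1/2})$ and $\max_k|\bar\xi_k|=o_{\mathbb P}(\sqrt L)$. Hence
$$\begin{aligned}H(v,z)&=\nu\langle e_1,z-x_1\rangle+\sum_{i\in I}w_id_{k(i)}(\xi_i-\bar\xi_{k(i)})\\&\ge\rho\sqrt{Pq}+\tau\sqrt{D/2+\rho^2}-o_{\mathbb P}(S).\end{aligned}$$

For the last two terms of (14), decompose $\mathcal Gv=\nu e_1+Y_1+Y_2$, where
$$Y_1=\sum_{i\notin G_1}v_i\xi_iy_{k(i)},\qquad Y_2=\sum_{i\notin G_1}v_i\,(g_i-\xi_iy_{k(i)}).$$
We have $\|Y_1\|\le2\max_i|\xi_i|=O_{\mathbb P}(\sqrt L)$. Condition on the centroids, $e_1$ and all $\xi_i$. Then $Y_2$ is a centered Gaussian vector whose covariance is at most $\|v'\|^2I_p$ and has trace $(p-1)\|v'\|^2$.

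For any nonzero vector $y$, we have $\|y+Y_2\|^2\ge\|Y_2\|^2-\langle Y_2,y/\|y\|\rangle^2$. The vector $y=\nu e_1+Y_1-\rho\zeta$ is fixed under the conditioning, so
$$\|\mathcal Gv-\rho\zeta\|^2\ge\big(p-O_{\mathbb P}(\sqrt p)\big)\|v'\|^2.$$
By (13) and $\Lambda-P\asymp S$, the second bracket in (14) is at most $o_{\mathbb P}(S)$. The same decomposition gives
$$|\langle\mathcal Gv,x_a-x_0\rangle|\le\nu\,O_{\mathbb P}(S)+O_{\mathbb P}(\sqrt L+\|v'\|)\,\|x_a-x_0\|=o_{\mathbb P}(S).$$

Altogether $F_\Lambda(w)\le f(q,\rho)+o_{\mathbb P}(S)$, which is negative w.h.p. by (12). Proposition 1(c) proves Theorem 1(ii). ∎

### B.4 Proof of lemmas

We use Slepian's inequality in the following form. Let $Y,\widetilde Y$ be centered Gaussian processes with continuous paths, indexed by a subset of Euclidean space. Suppose their variances agree, and every increment of $Y$ has variance at most that of the corresponding increment of $\widetilde Y$. Then, for every continuous $\psi$,
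$$\mathbb P(\exists s:Y_s>\psi(s))\le\mathbb P(\exists s:\widetilde Y_s>\psi(s)).$$
The finite case is Corollary 3.12 of Ledoux and Talagrand (1991), and separability gives the rest. Applying it to bilinear forms, with an added scalar Gaussian to match variances, is the classical Chevet–Gordon argument (Gordon, 1985). Lemma 3 adapts that argument to a form in which each point is measured from its own centroid.

**Proof of Lemma 1.** We have $x_k-x_l\sim N(\mu_k-\mu_l,2I_p/m)$. Gaussian and chi-square tails bound all the deviations of $D_{kl}$ by $C\Theta_{kl}\sqrt{L/m}+C(\sqrt{pL}+L)/m$. This gives the first claim.

Given the centroids, $\delta_{il}=D_{kl}-2\langle e_i,x_l-x_k\rangle$ is Gaussian with mean $D_{kl}$ and variance at most $4D_{kl}$. Let $\bar\Phi$ be the standard normal tail. The second claim fails with probability at most $nK\,\bar\Phi(\sqrt{2L_+})\to0$.

For the last claim, put $\xi_{il}=\langle g_i,x_l-x_k\rangle/\sqrt{D_{kl}}$ for $i\in G_k$. Then
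$$\delta_{il}=D_{kl}-2\sqrt{D_{kl}}\,\big(\xi_{il}+O_{\mathbb P}(\sqrt{L/m})\big),$$
uniformly in $i$ and $l$. Given the centroids, the $\xi_{il}$ are standard normal and independent across $i$. For fixed $i$, their correlations are at most some $\varrho=1/2+o(1)$, because the centroids are nearly equidistant. By Slepian's inequality, their maximum stochastically dominates $\max_{i,l}(\sqrt\varrho\,h_i+\sqrt{1-\varrho}\,h_{il})$, where all $h_i,h_{il}$ are independent standard normals.

Fix $\gamma\in(0,1)$ and put $s=(1-\gamma)\sqrt{L_+}$. Since $L_+\le2L$, we have $n\bar\Phi(s)\to\infty$. So w.h.p. at least $n\bar\Phi(s)/2$ indices have $h_i\ge s$. Since $n(K-1)\bar\Phi(s)^2\to\infty$, w.h.p. one of them also has some $h_{il}\ge s$. As $\gamma$ is arbitrary, $\max\xi_{il}\ge(1-o_{\mathbb P}(1))\sqrt{2L_+}$, which proves the claim. ∎

**Proof of Lemma 2.** Let $\xi\sim N(0,I_n)$. With probability $1-O(n^{-3})$, we have $\|\xi\|_\infty\le C\sqrt L$ and $\max_l\|\xi_{G_l}\|\le\sqrt m+C\sqrt L$. On this event, $|\langle\xi,u\rangle|\le b_l(u)/2$ for all $u$ and $l$, provided the constant in $b_l$ is large. A union bound over the directions $\mu_k-\mu_l$ proves the second inequality.

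For the first, take independent standard Gaussians $h_0\in\mathbb R$ and $h\in\mathbb R^p$. For unit vectors $y$ and $u$, compare
$$Y=\langle y,\mathcal Eu\rangle+h_0,\qquad\widetilde Y=\langle h,y\rangle+\langle\xi,u\rangle.$$
The variances agree. The covariance of $Y$ exceeds that of $\widetilde Y$ by $(1-\langle y,y'\rangle)(1-\langle u,u'\rangle)\ge0$. Apply Slepian's inequality with $\psi=\sqrt p+\min_lb_l(u)$. The claim follows because $\mathbb P(h_0\ge0)=1/2$ and w.h.p. $\|h\|\le\sqrt p+C\sqrt L$. ∎

**Proof of Lemma 3.** Condition on the centroids. The case $v=0$ is trivial. Fix $l\in[K]$ and $j\in[n]$, and put $R_j=R\sqrt{j/n}$. Consider the pairs $(w,z)$ with
$$v\ne0,\qquad d_l=\min_kd_k\in[R_{j-1},R_j].$$
There are $nK$ such classes, so it suffices to bound the failure probability on each by $O(n^{-3})$.

Put $\hat v=v/\|v\|$ and $\tilde z=\big(z-x_l,\sqrt{R_j^2-d_l^2}\big)\in\mathbb R^{p+1}$. With independent standard Gaussians $h_0\in\mathbb R$, $h\in\mathbb R^{p+1}$ and $\xi\in\mathbb R^n$, define
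$$Y=H(\hat v,z)+R_jh_0,\qquad\widetilde Y=\sum_i\hat v_id_{k(i)}\xi_i+\langle h,\tilde z\rangle.$$
Both have variance $\sum_i\hat v_i^2d_{k(i)}^2+R_j^2$. Mark a second index by primes. Then
$$\mathbb E(Y-Y')^2=\sum_i\big(\hat v_id_{k(i)}-\hat v_i'd'_{k(i)}\big)^2+\sum_i\hat v_i\hat v_i'\Big[\|z-z'\|^2-\big(d_{k(i)}-d'_{k(i)}\big)^2\Big].$$
By the triangle inequality, each bracket lies in $[0,\|z-z'\|^2]$. Since $\sum_i|\hat v_i\hat v_i'|\le1$, the second sum is at most $\|z-z'\|^2\le\|\tilde z-\tilde z'\|^2$. So Slepian's inequality applies. At the cost of a factor two for the event $h_0\ge0$, it remains to prove the stated bound with $\|v\|\widetilde Y$ in place of $H(v,z)$.

*The term involving $\xi$.* We have $\mathbb E\sum_i(|\xi_i|-\tau)_+^4\le3ne^{-\tau^2/2}=3m$. The $\ell_4$ norms below are 1-Lipschitz functions of $\xi$. By Gaussian concentration, with probability $1-O(n^{-3})$,
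$$\|(|\xi|-\tau)_+\|_4+\max_k\|\xi_{G_k}\|_4\le C(m^{1/4}+\sqrt L),\qquad\max_k|\bar\xi_k|\le C\sqrt{L/m}.$$
By the Cauchy–Schwarz inequality,
$$\sum_iv_id_{k(i)}\xi_i=\sum_iw_id_{k(i)}(\xi_i-\bar\xi_{k(i)})\le\sqrt W\Big[\Big(\sum_iw_i\xi_i^2\Big)^{1/2}+C\sqrt{L/m}\Big].$$
Let $k^*$ maximize $a_k$. Then
$$|\xi_i|\le\tau\,1\{i\notin G_{k^*}\}+(|\xi_i|-\tau)_++|\xi_i|\,1\{i\in G_{k^*}\}.$$
Apply Minkowski's inequality in $L^2(w)$. Use $1-a_{k^*}\le1-\|a\|^2$, the bound $\sum_iw_iy_i^2\le\|w\|\|y\|_4^2$, and $\|w\|^2\le(1+N)/m$. This gives
$$\Big(\sum_iw_i\xi_i^2\Big)^{1/2}\le\tau\sqrt{1-\|a\|^2}+C(1+N)^{1/4}\big(1+m^{-1/4}\sqrt L\big).$$

*The term involving $h$.* Write $h=(h',h_{p+1})$. With probability $1-O(n^{-3})$,
$$\|h'\|\le\sqrt p+C\sqrt L,\qquad|h_{p+1}|\le C\sqrt L,\qquad|\langle h',x_k-x_l\rangle|\le C\sqrt L\,\|x_k-x_l\|\ \text{ for all }k.$$
Decompose $z-x_l=(z-x_a)+\sum_ka_k(x_k-x_l)$. We have $\|z-x_a\|\le\sqrt W$, $\|x_k-x_l\|\le2d_k$ and $R_j^2-d_l^2\le R^2/n$. Therefore
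$$\|v\|\langle h,\tilde z\rangle\le\sqrt{PN}\,\|z-x_a\|+C\sqrt N\big(\sqrt{LW/m}+S/\sqrt n\big).$$

Adding the two bounds proves the lemma with $\omega_n=C(L^{-1/2}+m^{-1/4})$. ∎

## C Proofs of the benchmarks

Translating the data changes the objective by a constant on each feasible set. We use this freely.

**Proof of Proposition 2.** Moving point $i$ entirely to cluster $l$ changes the $K$-means cost by
$$\frac m{m+1}\Big(\delta_{il}-\frac{2\|e_i\|^2}{m-1}\Big).$$
Uniformly in $i$, $\|e_i\|^2/(m-1)=P+o_{\mathbb P}(S)$. If $\Theta^2=(1-\alpha)\Theta_0^2$, then (10) holds along every subsequence on which $\Theta^2/\Theta_*^2$ converges. So w.h.p. some move lowers the cost.

Now let $\Theta^2\ge(1+\alpha)\Theta_0^2$. Center the simplex, so that $(\mathbb EX)^T\mathbb EX=\frac{m\Theta^2}2(Z^*-\mathbf 1\mathbf 1^T/n)$.

*One partition.* Let $Z$ be the membership matrix of another partition $C_1,\dots,C_K$. Put $\Delta=Z^*-Z$ and $h=K-\langle Z,Z^*\rangle$. Both $Z$ and $Z^*$ are rank-$K$ projections that fix $\mathbf 1$. The principal-angle decomposition splits $(\ker\Delta)^\perp$ into planes invariant under both. On the $j$th plane,
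$$\Delta^2=t_jI,\qquad\operatorname{tr}\Delta=0,\qquad\operatorname{tr}Z^*=1,\qquad\operatorname{tr}(Z^*\Delta)=t_j,$$
where $0<t_j\le1$ and $\sum_jt_j=h$. For $0<s\le1/4$, the Gaussian integral gives
$$\begin{aligned}\log\mathbb Ee^{-s\langle X^TX,\Delta\rangle}&=\sum_j\Big[-\frac p2\log(1-4s^2t_j)-\frac{m\Theta^2}2\,\frac{s(1-2s)t_j}{1-4s^2t_j}\Big]\\&\le-m\Big[\frac{s\Theta^2}2-s^2(\Theta^2+2P)\Big]\sum_j\frac{t_j}{1-4s^2t_j}.\end{aligned}$$
Take $s=\Theta^2/(4\Theta^2+8P)$ and use $\Theta_0^4=8L_+(\Theta_0^2+2P)$. The partition is at least as good as the true one with probability at most
$$\exp\big(-(1+\alpha)L_+mh/2\big).\tag{15}$$

*The union bound.* Put $n_{jk}=|C_j\cap G_k|$ and $q_j=|C_j|-\max_kn_{jk}$. Then $mh=\sum_jy_j$, where
$$y_j=|C_j|-\sum_k\frac{n_{jk}^2}{|C_j|}\ge\max\Big\{q_j,\ 2q_j\Big(1-\frac{q_j}{|C_j|}\Big)\Big\}.$$
Fix $\gamma>0$ with $(1+\alpha/2)(1-\gamma)\ge1+\alpha/4$. Call $C_j$ *regular* if $\max_kn_{jk}>m/2$ and $q_j\le\gamma|C_j|$.

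Each part contributes at most $\max_kn_{jk}/m\le1$ to $\langle Z,Z^*\rangle$. So at most $2h$ parts violate the first condition. Every other irregular part has $y_j>\gamma m/2$. Hence at most $4h/\gamma$ parts are irregular.

Encode the partition by a set of records. Each irregular part is recorded in full. For each regular part with $q_j\ge1$, record its majority cluster and its $q_j$ outside points. These records determine the partition, because the unlisted points of $G_k$ belong to the unique regular part with majority cluster $k$. Only the true partition has no records.

Give a regular record the weight $(nK)^{-(1+\alpha/4)q_j}$, and an irregular record the weight $K^{-q_j}e^{-\alpha\gamma mL_+/16}$. The preceding bounds show that (15) is at most the product of the weights. The total weight of all possible records is at most
$$\Sigma=K\sum_{q\ge1}n^q(nK)^{-(1+\alpha/4)q}+K2^m(1+1/K)^ne^{-\alpha\gamma mL_+/16}.$$
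Since $(1+1/K)^n\le e^m$, we have $\Sigma\to0$. Summing over nonempty sets of records bounds the failure probability by $e^\Sigma-1\to0$. ∎

**Proof of Proposition 3.** Translate so that $\mu_1=0$. Here $P\ge K\ge L$, so $S\asymp\sqrt{PL}$. Let $B$ be $\mathcal E^T\mathcal E$ with its diagonal set to zero, and let $\Pi=I-\mathbf 1\mathbf 1^T/n$. Standard Gaussian bounds give, w.h.p.,
$$\|B\|_{\rm op}\le C\sqrt{np},\qquad\|B\|_F^2=(1+o(1))n^2p,$$
$$\max_{i,j}|(\mathcal E^T\mathcal E-pI)_{ij}|\le C\sqrt{pL},\qquad\max_{i,k}|\langle\mu_k,\varepsilon_i\rangle|\le C\Theta_{\max}\sqrt L.$$
In particular, $\|\Pi B\Pi\|_F\ge\|B\|_F-2\|B\|_{\rm op}\ge n\sqrt{p/2}$.

For a small absolute constant $c_1$, define
$$Z=\frac{\mathbf 1\mathbf 1^T}n+s\Pi+t\,\Pi B\Pi,\qquad t=\frac{c_1\Gamma\sqrt{PL}}{np}=\frac{c_1}n\min\Big\{\frac K{\sqrt{np}},\frac1{\sqrt{pL}}\Big\},$$
where $s$ is chosen so that $\operatorname{tr}Z=K$. Since $|\operatorname{tr}\Pi B\Pi|\le\|B\|_{\rm op}$, we have $s\sim K/n\to0$. The first term in the minimum ensures $Z\succeq0$, and the second ensures $Z\ge0$. Thus $Z$ is feasible.

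The entries of $Z$ are nonnegative and sum to $n$. Discarding the nonnegative signal term $\langle(\mathbb EX)^T\mathbb EX,Z\rangle$, we get
$$\begin{aligned}\langle X^TX,Z\rangle&\ge pK+\tfrac12tn^2p-C\big(K\sqrt{pL}+\sqrt{np}+n\Theta_{\max}\sqrt L\big)\\&\ge pK+\tfrac{c_1}2n\Gamma\sqrt{PL}-Cn(\Theta_{\max}^2+S).\end{aligned}$$
The tail bounds used in Lemma 1 also give
$$\langle X^TX,Z^*\rangle=m\sum_k\|x_k\|^2\le pK+Cn(\Theta_{\max}^2+S).$$
By (5) and $\Gamma\to\infty$, the matrix $Z$ is strictly better than $Z^*$ when $c$ is small enough. ∎

## D Discussion

Theorem 1 concerns global minimizers and does not provide an efficient algorithm. For $p\ge n$ and $K=n^\kappa$ with $0<\kappa<1$, the threshold $\Theta_*$ lies in the region where the low-degree bound of Even et al. (2024) suggests that clustering is hard. If that prediction is correct, the fast global convergence observed by Zhuang et al. cannot extend to all separations at which (NLR) is tight.

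Our negative results concern tightness. Rounding a fractional minimizer might still return the true labels between $\Theta_0$ and $\Theta_*$. Guo et al. (2026) establish recovery beyond tightness for an SDP in the block model, and we leave the corresponding question for NLR open. We have also assumed equal cluster sizes, and the sharp constant for unequal sizes remains to be found.
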